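# Unbiased Credit Assignment with Resets: Improvable States versus First Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

On a prompt with pass rate $J$, policy gradient methods wait $1/J$ rollouts for each correct solution. Resets can produce correct solutions sooner, but generally not from the distribution that defines the gradient. We ask which reset signals give a speedup without this bias, and compare the two used by Samanta et al. (2026): the position of the first erroneous step, and a credit-assignment oracle that reports whether a state has an action with advantage at least $\tau$.

The two are exponentially far apart. With a perfect first-error localizer, even the sign of a partial derivative can require $\Omega(1/J)$ rollouts. With the oracle at $K$ thresholds, an exact sample from the policy conditioned on success costs $J^{-1/(K+1)}$ rollouts, up to a logarithm and factors linear in the horizon and in the inverse probability of a best action. One threshold thus gives a quadratic speedup, and logarithmically many give an exponential one. We prove that the exponent is optimal for every $K$. For general policies, we determine the complexity up to logarithmic factors in terms of the policy advantage of Conservative Policy Iteration.

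## 1 Introduction

Reinforcement learning with verifiable rewards learns from the rollouts that happen to be correct, and on hard prompts these are rare. Resets offer a remedy: keep part of a failed attempt and resample the rest. A repaired trajectory, however, need not be distributed like one that was correct on the first attempt, and it is the latter distribution that defines the policy gradient. After enough repairs, an unreliable approach looks as good as a reliable one.

Samanta et al. (2026) use two signals to choose reset states. Their analysis of Conservative Policy Iteration (CPI; Kakade and Langford, 2002) assumes a *credit-assignment oracle*, which tests whether a state is improvable by at least $\tau$. Their algorithm, SRPO, substitutes the *first erroneous step* of a failed trajectory. We ask whether either signal lets resets generate correct trajectories **with their on-policy distribution** in far fewer than $1/J$ rollouts.

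> **Unbiased Credit Assignment with Resets.** In the worst case, knowing where a trajectory first went wrong is of no help in computing the policy gradient. Knowing where it could have been improved can help exponentially, although the oracle reports neither the value of the state nor the better action.

The reason is that a trajectory's value can rise at a step by no more than the best advantage there. Summing the oracle's answers therefore gives a ceiling on the value. We reset whenever this ceiling doubles, and combine the resampled suffixes so that every correct trajectory becomes exactly twice as likely.

**Contributions.**

1. *Separation.* A perfect first-error localizer can find correct solutions in $O(\log(1/J))$ rollouts and still need $\Omega(1/J)$ to tell which of two first thoughts is eight times better (Proposition 3).
2. *Algorithm.* We give an exact sampler that uses only resets and the credit-assignment oracle, with an explicit trade-off between thresholds and rollouts (Theorem 1).
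3. *Tightness.* The trade-off is optimal up to logarithms, even for algorithms that also have a perfect first-error localizer. At its fast end, the complexity is $\Theta(\log^2(1/J))$ (Theorem 2).

## 2 Preliminaries

We work in the Thought MDP of one prompt. There is a finite set $\mathcal Y$ of thoughts and a horizon $H$. The state $x_h=(y_1,\dots,y_{h-1})$ is the current prefix, and a trajectory $z=x_{H+1}$ has reward $r(z)\in\{0,1\}$. The policy $\pi$ has full support. We write $\pi(z\mid x)$ for the probability of completing $x$ to $z$, and set
$$V(x)=\sum_z\pi(z\mid x)r(z),\qquad J=V(x_1)>0,\qquad A^+(x)=\max_{y}V(xy)-V(x).$$

CPI's policy advantage of the greedy policy is $\mathbb A=\frac1H\mathbb E_\pi\sum_{h=1}^HA^+(x_h)$. Our bounds depend on
$$B:=J+H\mathbb A,$$
which is CPI's first-order prediction of the greedy policy's return. If every state has a best action of probability at least $1/\kappa$, then $A^+\le(\kappa-1)V$, and so
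$$B\le\kappa HJ.\tag{1}$$

**The target.** The *success-conditioned policy* is $\nu(z)=\pi(z)r(z)/J$. For any differentiable parametrization of $\pi$,
$$\nabla\log J=\mathbb E_{z\sim\nu}\big[\nabla\log\pi(z)\big].$$
A sample from $\nu$ thus gives an unbiased estimate of $\nabla J/J$. It has the same law as a correct on-policy rollout.

**The two signals.** The *credit-assignment oracle* at threshold $\tau$ is $\mathcal O_\tau(x)=\mathbf 1\{A^+(x)\ge\tau\}$. The *perfect first-error localizer* takes a failed trajectory and returns the first $h$ with $V(x_{h+1})=0$, that is, the first thought after which no correct completion exists.

**Cost.** A rollout resets to any previously visited state, runs $\pi$ to the horizon and observes the reward. Signals are free on visited states and trajectories. The cost of an algorithm is its expected number of rollouts. Our lower bounds also allow each rollout to be an arbitrary trajectory of the algorithm's choosing.

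## 3 From First Errors to Improvable States

Table 1 previews the results in the simplest case.

**Table 1.** Worst-case rollouts per sample from $\nu$, for the uniform policy on two actions with $H=\Theta(\log(1/J))$. Here $\tilde\Theta$ hides powers of $\log(1/J)$.

| Reset signal | Rollouts |
|---|---|
| None (for example, random resets) | $\Theta(1/J)$ |
| Perfect first-error localizer | $\Theta(1/J)$ |
| Oracle at one threshold | $\tilde\Theta(J^{-1/2})$ |
| Oracle at $K$ thresholds | $\tilde\Theta(J^{-1/(K+1)})$ |
| Oracle at $\lceil\log_2(1/J)\rceil$ thresholds | $O(\log^2(1/J))$ |

### 3.1 Exact Sampling with a Credit-Assignment Oracle

**From oracle answers to a ceiling.** Suppose we know a bound $b$ with $B\le b\le1$. (If $B>1$, plain sampling already costs less than $B/J$.) For $K\ge0$, define
$$\rho=(H/b)^{1/(K+1)},\qquad \beta=\min\{1,\rho b\},\qquad \tau_i=\frac bH\,\rho^i,\tag{2}$$
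so that $\tau_{K+1}=1$. We query the oracle at $\tau_1,\dots,\tau_K$. If exactly $i$ answers at $x$ are positive, we set $\hat A(x)=\tau_{i+1}$. The *ceiling* and the *level* of a nonterminal state are
$$U(x_h)=\min\Big\{1,\ \beta+\sum_{t\le h}\hat A(x_t)\Big\},\qquad \ell(x)=\Big\lfloor\log_2\frac1{U(x)}\Big\rfloor.\tag{3}$$
Levels never increase along a trajectory. Let $L=\ell(x_1)$ and $\varepsilon=1/(20(L+1))$.

**Algorithm.** The subroutine Double takes a randomized procedure that returns a trajectory or the failure symbol $\bot$. It calls the procedure about twice on average, and returns each trajectory with exactly twice its original probability. We obtain it from a Bernoulli factory of Huber (2017) in Lemma 5.

> **Algorithm 1.** Repeat $\mathrm{Try}(x_1,L)$ until it returns a trajectory.
>
> $\mathrm{Try}(x,i)$:
> 1. If $i>\ell(x)$, return the result of Double applied to independent calls of $\mathrm{Try}(x,i-1)$.
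> 2. Otherwise, reset to $x$ and roll out $\pi$, obtaining $z$.
> 3. If a nonterminal state of $z$ has level below $i$, let $x'$ be the first such state and return $\mathrm{Try}(x',i)$.
> 4. Otherwise, return $z$ with probability $\varepsilon2^ir(z)$, and $\bot$ with the remaining probability.

**Main guarantees.** Both theorems are proved in Appendix A.

**Theorem 1 (Exact sampling).** *If $B\le b\le1$, the output of Algorithm 1 has law exactly $\nu$, and its expected number of rollouts is at most*
$$660\,\frac{\beta\log_2(2/\beta)}{J},\qquad\text{where }\ \beta=\min\big\{1,\ b\,(H/b)^{1/(K+1)}\big\}.$$

Under (1), with $b=O(\kappa HJ)$, this is
$$O\big(\kappa H\,J^{-1/(K+1)}\log(2/J)\big).$$
With $K\ge\log_2(H/b)$ thresholds we have $\beta\le2b$, so the cost is $O\big((b/J)\log(2/b)\big)$. Under (1), that is $O(\kappa H\log(2/J))$.

**Theorem 2 (Tightness).** *There are absolute constants $c,C>0$ with the following property. Let $j=2^{-k}$ for an integer $k\ge15$, let $H\ge7k$, and let $Ckj\le b\le1$. Consider an algorithm that has the perfect first-error localizer and the oracle at any $K$ thresholds fixed in advance. Suppose that, on every horizon-$H$ instance in one of the classes below, it has cost at most $N$ and its output is within total variation $1/8$ of $\nu$.*

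*(a) For the class with $J\ge j$ and $B\le b$, and with $\rho,\beta$ as in (2),*
$$N+1\ \ge\ \frac{c\,\beta}{j\,\log_2(2\rho)}.$$

*(b) For the same class, $N+1\ge c\log^2(1/j)$, even if the oracle returns $A^+(x)$ exactly.*

*(c) For the class of uniform policies on two actions with $j\le J<2j$,*
$$N+1\ \ge\ \frac{c\,j^{-1/(K+1)}}{\log(1/j)}.$$

Part (a) matches Theorem 1 in all parameters up to two logarithms, and up to one when $\rho\le2$. Part (b) matches it up to a constant when $\rho\le2$ and $b=Ckj$. Part (c) shows that the exponent is not caused by large action sets or rare actions.

The condition on $b$ excludes only a constant factor, since $B\ge J\ln(e/J)$ always holds. Indeed,
$$\frac BJ=1+\mathbb E_\nu\sum_h\frac{A^+(x_h)}{V(x_h)}\ge1+\mathbb E_\nu\sum_h\ln\frac{V(x_{h+1})}{V(x_h)}=1+\ln\frac1J.$$

We prove (a) and (b) for an easier task than sampling. The first thoughts are split into two halves, one with at least eight times the pass rate of the other, and the algorithm must name the better half with probability $3/4$. This amounts to finding the sign of the derivative of $J$ with respect to a logit shared by one half. The bounds therefore also apply to gradient estimators that never sample from $\nu$.

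### 3.2 Where Does the Gap Come From?

A first-error localizer reports where the value fell to zero. The distribution $\nu$ depends on where the value rises, and a rare rise leaves no trace on the trajectories that miss it.

**Proposition 3 (First errors do not give gradients).** *For each $k\ge3$ there is a family of instances, with the uniform policy on two actions, $H=2k-2$ and $J=\Theta(2^{-k})$, in which one first thought has at least eight times the pass rate of the other, and:*

*(a) resetting repeatedly to the first error finds a correct trajectory in at most $k+1$ expected rollouts, but its first thought is uniform;*

*(b) naming the better first thought with probability $3/4$ costs $\Omega(1/J)$ rollouts, even with the perfect first-error localizer.*

*Proof.* Write a trajectory as $(s,u,v)\in\{0,1\}\times\{0,1\}^{k-3}\times\{0,1\}^k$. It is correct if $v=1^k$, or if $(s,u)$ equals a hidden shortcut $(s^*,u^*)$. The two first thoughts have pass rates $2^{-k}$ and $2^{-k}\big(1+8(1-2^{-k})\big)\ge8\cdot2^{-k}$.

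Off the shortcut, the first error is the first zero of $v$. Resetting there never changes $s$, and each position of $v$ causes one reset in expectation. This proves (a).

For (b), draw the shortcut uniformly. Until a rollout hits it, all answers are those of the instance with no shortcut. An algorithm with $n$ rollouts is therefore right with probability at most $1/2+n2^{2-k}$. By Markov's inequality, limiting an algorithm of cost $N$ to $\lfloor 8N\rfloor$ rollouts loses at most $1/8$ in success probability. Hence $N\ge2^{k-8}$. ∎

The same picture gives the intuition for the exponent. With one threshold $\tau$, the value can rise unseen from about $J$ to $\tau$, or from about $\tau$ to $1$. Finding a hidden rise by a factor $\rho$ takes about $\rho$ rollouts, so the best threshold is near $\sqrt J$. With $K$ thresholds, one of the $K+1$ gaps has ratio at least $J^{-1/(K+1)}$.

## 4 Related Work

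Samanta et al. (2026) introduced the credit-assignment oracle and analyzed one CPI step with it, using order $\tau^{-2}$ rollouts to estimate advantages. Algorithm 1 estimates no advantages, so it can exploit very small thresholds. Wolf, Wies and Shashua (2026) show that early error localization can reduce the cost of *finding* a solution from exponential to polynomial. Proposition 3 shows that this does not extend to gradients. The bias in its part (a) is the one known from locally constrained decoding (Park et al., 2024).

The closest sampling results assume an approximate value function. Rohatgi et al. (2025) adapt the backtracking walk of Sinclair and Jerrum (1989) to that setting, and Golowich et al. (2026a) analyze sequential Monte Carlo in it. Both give approximate samples. Our oracle supplies no values, and the ceiling (3) is what replaces them. One could feed this ceiling to the $\chi^2$ bound of Golowich et al. (2026a, Theorem 1.1). Under (1), with $b=O(\kappa HJ)$ and $\rho\le2$, that gives error $\delta$ with $O(\kappa^2H^3/\delta^2)$ particles, whereas Theorem 1 gives zero error with $O(\kappa H\log(2/J))$ rollouts. Golowich, Moitra and Rohatgi (2026b) prove a near-quadratic lower bound in $H$ for queries to approximate values. Theorem 2(b) is similar in spirit, for a different oracle and cost.

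Restarting at successive levels is the multilevel splitting method of rare-event simulation (Kahn and Harris, 1951; Dean and Dupuis, 2009). Bernoulli factories have long been used for exact simulation (Asmussen, Glynn and Thorisson, 1992; Lee, Doucet and Łatuszyński, 2014). Algorithm 1 combines the two ideas, and relies on the small overhead of Huber's factory. The lower bounds use standard hidden-needle and change-of-measure arguments, on instances built to keep the oracle uninformative.

## 5 Limitations and Conclusion

The oracle is a strong assumption at small thresholds, and we have not tested whether language models can approximate it. False positives only cost time, but false negatives can introduce bias. We treat one prompt with deterministic transitions, since otherwise the value can rise by luck at a state with no advantage. Parts (a) and (c) of Theorem 2 assume thresholds fixed in advance, and logarithmic gaps remain. The lower bounds are worst-case statements about the gradient. They do not contradict the empirical gains of SRPO, because biased updates can be useful.

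Within these limits, the two notions of localization are not interchangeable. No improvement in first-error accuracy yields the oracle's guarantee. A localizer meant to support unbiased learning should also report where a much better step was available, including at steps that contain no error.

## Appendix A: Proofs and Tightness

### A.1 Supporting Lemmas

**Lemma 4 (Huber, 2017, Theorem 1, with multiplier 2).** *Fix $\varepsilon<1/2$. There is an algorithm that, given independent flips of a coin with any unknown bias $p\in[0,\varepsilon/2]$, outputs a $\mathrm{Bernoulli}(2p)$ bit. Its expected number of flips is at most*
$$\frac{2}{(1-2\varepsilon)(1+2p)}+2p\cdot\frac{2\cdot15.2}{1-2\varepsilon+2p}.$$

For $\varepsilon\le1/20$, this is at most $2(1+15.2\varepsilon)/(1-2\varepsilon)\le2(1+20\varepsilon)$.

**Lemma 5 (Exact doubling).** *Let $\varepsilon\le1/20$. Suppose a procedure returns each $z$ with probability $q(z)$ and otherwise returns $\bot$, where $p:=\sum_zq(z)\le\varepsilon/2$. Then a procedure Double returns each $z$ with probability $2q(z)$, at no more than $2(1+20\varepsilon)$ times the expected cost.*

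*Proof.* Run Lemma 4, counting a call as heads if it returns a trajectory. If the output bit is 1, return the first trajectory seen. Otherwise return $\bot$.

This is well defined. The probability of stopping after $t$ flips, all tails, with output 1 has the form $c_t(1-p)^t$ with $c_t$ independent of $p$. Correctness at $p=0$ forces $c_t=0$.

Given the flips and the factory's own randomness, the trajectories seen are independent with law $q/p$. So $z$ is returned with probability $2p\cdot q(z)/p$. Whether the $t$-th call is made is independent of that call, so Wald's identity gives the cost. ∎

Call a function $U$ from nonterminal states to $(0,1]$ a *valid ceiling* if it is nondecreasing along trajectories and $V(xy)\le U(x)$ for all $x,y$.

**Lemma 6 (Ceilings give exact samplers).** *Run with any valid ceiling $U$, Algorithm 1 outputs a sample from $\nu$ at cost at most $220\,(L+1)\,\mathbb E_\pi[U(x_H)]/J$.*

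*Proof.* By definition, $U(x)\le2^{-\ell(x)}<2U(x)$. Call $(x,i)$ *admissible* if $\ell(x)\le i\le L$ and $V(x)\le2^{-i}$. The pair $(x_1,L)$ is admissible, since $V(x_1)\le\max_yV(x_1y)\le U(x_1)$.

Let $\gamma=1+20\varepsilon$. Let $\Lambda$ be the set of distinct levels on a rollout from $x$, including $\ell(x)$. We claim that, for every admissible pair,
$$\Pr\big(\mathrm{Try}(x,i)=z\big)=\varepsilon2^i\pi(z\mid x)r(z),\qquad \mathrm{cost}(x,i)\le\gamma^i\,\mathbb E\sum_{m\in\Lambda}2^{i-m}.\tag{4}$$
We induct backward on the depth of $x$ and, for fixed $x$, forward on $i$.

*Case $i>\ell(x)$.* The pair $(x,i-1)$ is admissible, and its success probability is $\varepsilon2^{i-1}V(x)\le\varepsilon/2$. Lemma 5 doubles every probability and multiplies the cost by at most $2\gamma$. This gives (4).

*Case $i=\ell(x)$.* If step 3 applies, the parent of $x'$ has level $i$. Hence $V(x')\le2^{-i}$, and $(x',i)$ is admissible. A trajectory $z$ whose first lower-level state is $x'$ is then returned with probability
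$$\pi(x'\mid x)\cdot\varepsilon2^i\pi(z\mid x')r(z)=\varepsilon2^i\pi(z\mid x)r(z).$$
If $z$ has no lower-level state, then $r(z)\le U(x_H)\le2^{-i}$. Step 4 therefore uses a valid probability and gives the same formula. By the Markov property at $x'$, the cost is at most
$$1+\gamma^i\,\mathbb E\sum_{m\in\Lambda,\,m<i}2^{i-m},$$
and the term $m=i$ in (4) covers the leading 1. This proves (4).

At the root, $\gamma^L\le e$ and $\sum_{m\in\Lambda}2^{-m}\le2\cdot2^{-\ell(x_H)}\le4U(x_H)$. One call thus costs at most $4e\,2^L\,\mathbb E_\pi[U(x_H)]$. It succeeds with probability $\varepsilon2^LJ$, and given success its output has law $\nu$. Wald's identity and $80e<220$ finish the proof. ∎

The choice $\varepsilon=\Theta(1/(L+1))$ matters here. A constant overhead per doubling would compound over the $L$ levels into a power of $1/\beta$.

### A.2 Proof of Theorem 1

**Step 1: The oracle brackets the advantage.** By (2) and the definition of $\hat A$,
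$$A^+(x)\le\hat A(x)\le\rho\max\{b/H,\ A^+(x)\}.$$

**Step 2: The ceiling is valid.** Since $V(x_{t+1})\le V(x_t)+A^+(x_t)$ and $J\le\beta$, every thought $y$ satisfies
$$V(x_hy)\le J+\sum_{t\le h}A^+(x_t)\le\beta+\sum_{t\le h}\hat A(x_t).$$
Also $V\le1$, so (3) is a valid ceiling.

**Step 3: The ceiling is small on average.** By Step 1,
$$\mathbb E_\pi[U(x_H)]\le\min\{1,\ \beta+\rho b+\rho H\mathbb A\}\le3\beta.$$
Finally, $U(x_1)\ge\beta$ gives $L+1\le\log_2(2/\beta)$. Lemma 6 now gives the theorem. ∎

Exactness used only $\beta\ge J$ and $\hat A\ge A^+$.

**Remark (No prior bound).** Suppose action probabilities are visible and we can obtain $\hat A$ with $A^+\le\hat A\le2A^+$. Then one seed rollout can replace $b$. Advantages average to zero, so $V(x)-V(xy)\le A^+(x)/\pi(y\mid x)$. Summing along the seed $z$ shows that, with certainty,
$$J\le s:=r(z)+\sum_h\frac{\hat A(x_h)}{\pi(y_h\mid x_h)}.$$
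Moreover $\mathbb E[s]\le2|\mathcal Y|B$. With $s$ in place of $\beta$ in (3), Lemma 6 gives an exact sampler of cost $O\big(|\mathcal Y|\,(B/J)\log(2/J)\big)$.

### A.3 Instances with Prescribed Oracle Answers

A *type chain* is a finite layered Markov chain with $H-2$ steps and rational transition probabilities. It has a *good* and a *bad* start type, and its final types carry rewards in $\{0,1\}$. Shorter chains are extended by absorbing steps. Let $v(\omega)$ be the expected reward from type $\omega$, and call $\omega$ *dead* if $v(\omega)=0$.

Each type also has a rational *declared advantage* $a(\omega)$. It is zero for dead and final types. For all other types it must satisfy
$$\max_{\omega'\text{ successor of }\omega}v(\omega')-v(\omega)\ \le\ a(\omega)\ \le\ 1-v(\omega).\tag{5}$$

In the *ideal experiment*, the first thoughts are split into two equal halves. A uniformly chosen half leads to the good start type, and the other to the bad one. Every deeper state independently draws its type from the chain, given its parent's type. Signals are computed as if $V=v$ and $A^+=a$. The root reports its true advantage, which does not depend on which half is good. Let $B_0$ be the value of $B$ computed with these advantages.

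**Lemma 7 (Realization).** *For every type chain, integer $n$ and $\eta>0$, there is a random instance with a uniform policy such that:*

1. *the two halves always have the chain's pass rates, and $B\le B_0+\eta$;*
2. *the view of any algorithm with $n$ rollouts is within total variation $\eta$ of its view in the ideal experiment, for either choice of the good half.*

*Proof.* Take a small rational $\delta>0$ and $|\mathcal Y|=M$, where $M$ is a large even multiple of all denominators below.

At a state of nonfinal type with $a=0$, give the children types in the chain's exact proportions. If $a>0$, do so for a fraction $1-\delta$ of the children, and call the others *spare*. A fraction $v/(v+a)$ of the spare children get value $v+a$, and the rest get value 0. A spare child realizes its value by letting its next thought decide the reward. At a state of final type, the last thought is irrelevant. Arrange the children of each typed state uniformly at random, independently across states.

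Spare children have mean value $v$. By backward induction and (5), every typed state has $V=v$ and $A^+=a$. A rollout of $\pi$ meets a spare state with probability at most $\delta H$, so $B\le B_0+\delta H^2$.

An algorithm reveals at most $nH$ new states. Each is drawn without replacement from $M$ children, of which fewer than $n$ have been removed. The draw can be coupled with the ideal one except with probability $\delta+n/M$. Choose $\delta$ and $M$ so that $\delta H^2$ and $nH(\delta+n/M)$ are both at most $\eta$. ∎

**Reduction.** Suppose a chain has bad pass rate $j$, good pass rate at least $8j$, and $B_0<b$. Then $\nu$ gives the good half mass at least $8/9$, so a sampler as in Theorem 2 names that half with probability above $3/4$. Stopping it after $n=\lceil8N\rceil$ rollouts loses at most $1/8$. By Lemma 7 with $\eta\le\min\{1/16,\,b-B_0\}$,
$$\text{some algorithm with }n\le8(N+1)\text{ rollouts names the good half in the ideal experiment with probability}\ge\tfrac9{16}.\tag{6}$$

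### A.4 Proof of Theorem 2(a)

**Step 1: Parameters.** Split $(b/(2H),\,1/2]$ into $K+1$ half-open intervals of ratio $\rho$. One of them contains no threshold. Choose rationals $\sigma\le\sigma'$ in it with $\sigma'/\sigma\ge\rho/2$. All advantages in $[\sigma,\sigma']$ receive the same oracle answers. Put
$$\lambda=5+\log_2\rho,\qquad m=\min\{\lfloor H/2\rfloor,\ \lfloor1/(2\sigma')\rfloor\}\ge1.$$
Let $u$ be the largest integer power of two with $u\le m\sigma'$, so that $u\le1/2$. Let $p$ be the largest integer power of two with $p\le\min\{1,\ b/(2m\sigma\lambda)\}$.

Since $\sigma'\ge\rho b/(4H)$, we have $m\sigma'\ge\min\{H\sigma'/4,\,1/4\}\ge\beta/16$. Therefore
$$pu\ \ge\ \frac14\min\Big\{m\sigma',\ \frac{b\sigma'}{2\sigma\lambda}\Big\}\ \ge\ \frac{\beta}{16\lambda}.\tag{7}$$
If $pu<16j$, the claimed bound is at most 1 for small $c$. So assume $pu\ge16j$, and set $w=j/p\le u/16$.

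**Step 2: The chain.** It has three phases.

*Thinning.* For $\log_2(1/p)\le k$ steps, the chain survives with probability $1/2$ and otherwise dies. In both halves, a survivor of $t<\log_2(1/p)$ steps declares advantage $8\cdot2^tj$.

*Hidden rise.* Survivors start as *marked* in the good half and as *plain* in the bad half. Define
$$e_0=7w,\qquad e_{t+1}=\min\{2e_t,\ e_t+\sigma',\ u-w\},\qquad d_t=e_{t+1}-e_t,$$
and end the phase when $e_t=u-w$. At step $t$, a marked type stays marked with probability $e_t/e_{t+1}$ and otherwise becomes plain. Plain types stay plain. Marked types declare $d_t$, and plain types declare $\min\{d_t,\sigma\}$. Since $d_t\le\sigma'$, the oracle answers identically on both.

*Finish.* Marked types enter with value $u$ and plain types with value $w$. At each step the value doubles or drops to zero, with equal probability, until it reaches 1. Declared advantages are the true ones.

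During the hidden rise, plain types have value $w$ and marked types have value $w+e_t$. The halves therefore have pass rates $pw=j$ and $8pw=8j$. In the first two phases, each declared advantage is at least the true one, and all values and declared advantages are at most $1/2$. So (5) holds.

Apart from its last step, the hidden rise consists of at most $k$ doubling steps ($d_t=e_t$) and at most $u/\sigma'\le m$ linear steps ($d_t=\sigma'$). The finish takes at most $k$ steps. The chain thus has at most $3k+m+1\le H-2$ steps.

**Step 3: The advantage budget.** The pass rate and the root advantage sum to $8j$. Thinning contributes at most $8kj$. The finish contributes at most $kJ=4.5kj$, because $a\le v$ there.

We have $d_t\le e_t$, and $\xi\le\log_2(1+\xi)$ for $\xi\in[0,1]$. So marked types contribute at most
$$\sum_tp\,\frac{e_0}{e_t}\,d_t\le7j\sum_t\log_2\frac{e_{t+1}}{e_t}\le7kj.$$

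For plain types, the doubling steps with $d_t\le\sigma$ sum to at most $2\sigma$. At most $1+\log_2\rho$ doubling steps have $d_t\in(\sigma,\sigma']$. So plain types contribute at most
$$p\sigma(m+4+\log_2\rho)\le pm\sigma\lambda\le b/2.$$
Altogether $B_0\le b/2+28kj<b$ when $C\ge60$, and (6) applies.

**Step 4: The marks are hard to find.** In the ideal experiment, draw the good half, the thinning coins, the marking coins and the finishing coins independently in advance. Define a *null run* of the algorithm by treating every survivor of thinning as plain. The null run is independent of the good half and of the marking coins.

In the first two phases, neither the oracle answers nor the event $V>0$ depend on the marks or on which half is good. The real and null runs therefore agree until the null run visits a state that is marked at the end of the hidden rise. The null run visits at most $n$ states at that depth. Given the null run, each is marked with probability at most $e_0/(u-w)\le8w/u$.

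The algorithm thus succeeds with probability at most $1/2+8nw/u$. By (6) and (7),
$$8(N+1)\ge n\ge\frac{u}{128w}=\frac{pu}{128j}\ge\frac{\beta}{2048\,\lambda j}.$$
Since $\lambda\le5\log_2(2\rho)$, this proves (a). ∎

### A.5 Proof of Theorem 2(b)

Let $\theta=\frac12\big(1+\frac7{k-1}\big)\le\frac34$. For $k-1$ steps, the chain survives with probability $\theta$ in the good half and $1/2$ in the bad half. A last step succeeds with probability $1/2$ in both. The bad pass rate is $j$, and the good one is larger by a factor $(2\theta)^{k-1}\in[8,e^7]$.

In both halves, a survivor of $t\le k-2$ steps declares advantage $\theta^{k-2-t}/2$, and a survivor of $k-1$ steps declares $1/2$. These satisfy (5). Each step contributes at most $\theta^{k-2}/2\le2e^7j$ to $B_0$. So $B_0=O(kj)$, which is less than $b$ for large $C$, and (6) applies.

Declared advantages depend only on depth and survival. The algorithm's view is therefore determined by its own randomness and the survival coins it reveals. A rollout reveals new coins only until its first death, hence at most $1/(1-\theta)\le4$ in expectation. Between the two choices of good half, each coin has KL divergence at most $\frac{16}3(\theta-\frac12)^2=O(k^{-2})$.

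By the chain rule, the two views have divergence $O(n/k^2)$. By (6), their total variation distance is at least $1/8$. Pinsker's inequality gives $n=\Omega(k^2)$. ∎

### A.6 Proof of Theorem 2(c)

Let $g=\lfloor k/(K+1)\rfloor$. If $g<7$, the claim is trivial for small $c$. Otherwise, one of the intervals $(2^{ig}j,\,2^{(i+1)g}j]$ with $0\le i\le K$ contains no threshold. Call it $(\sigma,2^g\sigma]$, and note that $2^g\sigma\le1$. All advantages in $[\sigma,2^g\sigma]$ receive the same answers.

Let $d\ge1$ be the largest integer with $64d\,2^d\le2^g$, so that $2^d\ge2^g/(128k)$. Put $\Delta=32d\,2^d\sigma$. For a hidden uniform string $u^*\in\{0,1\}^d$, define
$$q(u)=2\sigma(1+|u|)+\Delta\,\mathbf 1\{u=u^*\},$$
where $|u|$ counts ones. Then $q(u)$ is a multiple of $2^{-k}$, and $0<q(u)\le2\Delta\le1$.

A trajectory consists of $k_1$ bits, a block $u$ of $d$ bits, $k$ further bits, and irrelevant padding. It is correct if the first $k_1$ bits are all ones and the $k$ further bits, read as a binary fraction, are less than $q(u)$. Then $J=2^{-k_1}(33d+2)\sigma$. Choose $0\le k_1\le k$ so that $j\le J<2j$. We have
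$$\nu(u=u^*)\ge\frac{32d}{33d+2}\ge\frac{32}{35}.$$

Values before the block do not depend on $u^*$. After $k_1$ ones, every state of the block has positive value. Its advantage is $\sigma$ if it is off the path of $u^*$. On that path, after $t<d$ bits, its advantage is
$$\big|\Delta2^{t-d}\pm\sigma\big|\in[\sigma,\ 2^g\sigma].$$
So the answers on a rollout with $u\ne u^*$ do not depend on $u^*$.

An algorithm with $n$ rollouts therefore outputs a trajectory through $u^*$ with probability at most $(n+1)2^{-d}$. The sampler, stopped after $n=\lceil8N\rceil$ rollouts, does so with probability at least $32/35-1/4>1/2$. Hence
$$N+1=\Omega(2^d)=\Omega\big(j^{-1/(K+1)}/k\big).\qquad∎$$
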